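\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\inte}{\mathbf{int}}
\title{Dimension-Free Navigation in Unknown Separated Star Worlds Using Dithered Safety Velocity Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting a linear feedback onto safety velocity cones keeps a robot safe without a map, but a single flat obstacle can trap it. We add to the linear feedback a white-noise dither proportional to the distance to the target, and leave the projection unchanged. We consider bounded star-shaped workspaces with smooth, strictly star-shaped obstacles that are separated by a fraction $\delta$ of their radii and satisfy a position condition with respect to the target. For dither intensities in an explicit window, the expected time to reach a ball around the target is logarithmic in the size of the workspace, from every initial position. For fixed geometric constants, the bound does not depend on the number of obstacles and does not grow with the dimension $n$, even if $\delta$ shrinks like $1/n$. The window is exact up to its endpoints: on either side of it the time can be exponential in $n$. When the boundary has reach bounded below, a finite-step variant arrives with expected path length $O(\sqrt n\log n)$. Neither law uses memory or the centers of the obstacles.
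\end{abstract}

\section{Introduction}
Feedback solutions of the navigation problem differ mainly in what the robot knows in advance. Given a map, the navigation functions of Koditschek and Rimon solve the problem in sphere worlds \cite{KR} and, after a change of coordinates, in worlds with star-shaped obstacles \cite{RK}. Modulation methods also treat star-shaped obstacles, provided that a reference point is available inside each of them \cite{Huber}. Without a map, Berkane \cite{Berkane} proposed to project a nominal velocity onto the tangent cone of the free space, called the \emph{safety velocity cone} (SVC). This law is safe in any dimension. The convergence guarantees for it and for related reactive laws, however, require convex obstacles that are sufficiently curved \cite{Arslan,Smaili}. Hybrid controllers, which store a mode and a hit point, handle arbitrary convex obstacles in $\R^n$ \cite{SawantN} and non-convex obstacles in the plane \cite{Sawant2}. For obstacles of arbitrary shape, the worst-case travel of a tactile robot has an exponent that grows with the dimension \cite{BKS}.

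Noise offers another way out of undesired equilibria. The closest work to ours is by Elamvazhuthi \cite{Elam}, who showed that a reflected diffusion, with noise vanishing at the target, converges almost surely in every bounded, connected and smooth free space. The resulting arrival time is finite but is not estimated. The simulations in \cite{Elam} show metastability behind non-convex obstacles, and reducing the worst expected arrival time is proposed there as future work. Metastability already occurs for additive noise and a single cube, whose Poincar\'e constant grows exponentially with its size \cite{BCGM}. The question is thus whether a nominal controller that ignores the obstacles can make the SVC law \emph{fast} among non-convex obstacles, uniformly in their number and in the dimension.

\subsection{Contributions of the Paper}
We answer this question for the star worlds of Assumption~\ref{as:star}. The following is a special case of Theorem~\ref{th:main}. Let the workspace be smooth, convex and within distance $D$ of the target. Let the $i$-th obstacle be smooth, contained in a ball of radius $r_i$, and star-shaped with respect to the concentric ball of radius $\varepsilon r_i$. Suppose that, for some $\delta\le1$, the $\delta r_i$-neighborhoods of the obstacles are disjoint and interior to the workspace, and that the target is at least $2(1+\delta)r_i$ away from the $i$-th center. Then one fixed dithered SVC law with gain $k$ reaches an obstacle-free ball of radius $\rho$ around the target, from every initial position, in expected time at most
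\[
\frac{384}{k}\Big(1+\frac{16}{n\delta}\Big)^2\log_2\Big(\frac{24D}{\rho}+\frac{24}{\varepsilon}\Big).
\]
The undithered linear feedback needs time $k^{-1}\ln(D/\rho)$ to cover the same distance in empty space. The bound involves no curvature, and the obstacles may be arbitrarily numerous and of widely different sizes. To our knowledge, this is the first arrival-time guarantee in unknown star worlds that is uniform in the dimension.

Theorem~\ref{th:sharp} shows that our window of dither intensities cannot be widened, except possibly by its endpoints, and that star-shapedness cannot be dropped. White noise is an idealization whose paths have infinite length. Theorem~\ref{th:steps} therefore treats a finite-step variant, which rejects unsafe steps. Under an additional reach bound, and for fixed geometric constants, its expected path length is $O(\sqrt n\log n)$.

The main new ingredient is a weighted isoperimetric inequality for the complement of many star-shaped bodies. Its proof combines classical tools: the cone construction of geometric measure theory \cite{FF}, extension across holes as in homogenization \cite{CSP}, and radial multipliers of Morawetz type \cite{Morawetz}. Arrival times then follow by the level-set method \cite{Mazya,Stampacchia} and by the conductance method \cite{LawlerSokal,LS}. Isoperimetry \emph{inside} a single star-shaped body was studied in \cite{CDV}.

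\subsection{Organization of the Paper and Notation}
Section~\ref{sec:skorokhod} recalls how the projection acts on a noisy input. Section~\ref{sec:main} contains the controller and the main theorem. Section~\ref{sec:sharp} gives the lower bounds, Section~\ref{sec:steps} treats finite steps, and Section~\ref{sec:conclusion} concludes.

{\bf Notation:} Throughout, $n\ge2$. The open Euclidean ball is $\B(x,r)$, its closure is $\overline\B(x,r)$, and $\omega_n$ is the volume of the unit ball. For $\A\subset\R^n$, we write $\inte(\A)$, $\partial\A$, $|\A|$ and $\mathbf d_\A$ for its interior, boundary, volume and distance function. A set is \emph{star-shaped with respect to a ball} if it contains every segment joining one of its points to a point of that ball. A \emph{smooth body} is the closure of a bounded open set with $C^\infty$ boundary. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_*$ is the norm of $L^{n/(n-1)}$ for Lebesgue measure.

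\section{Skorokhod's equation for invariant sets}\label{sec:skorokhod}
Let the free space $\X$ be a smooth body with outward unit normal $\nu$. At a boundary point the SVC is the half-space $\{z:\nu(x)^\top z\le0\}$. Projecting a nominal velocity $\kappa_0$ onto it subtracts $\max(0,\nu^\top\kappa_0)\,\nu$, while interior velocities are unchanged. The closed loop of \cite{Berkane} can therefore be written as
\[
dx=\kappa_0\,dt-\nu(x)\,d\ell,
\]
where $\ell$ is nondecreasing and grows only when $x\in\partial\X$. This is Skorokhod's equation, and it remains meaningful when $\kappa_0$ contains white noise.

\begin{theorem}[Lions and Sznitman 1984 \cite{LionsSznitman}]\label{th:LS}
Let $\X$ be a smooth body, let $\kappa_0:\X\to\R^n$ and $\Sigma:\X\to\R^{n\times n}$ be Lipschitz, and let $\beta$ be a standard Brownian motion in $\R^n$. For each $x(0)\in\X$ there is a unique continuous adapted pair $(x,\ell)$ such that $x(t)\in\X$ for all $t\ge0$, the process $\ell$ starts at zero, is nondecreasing and grows only when $x\in\partial\X$, and
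\[
dx=\kappa_0(x)\,dt+\Sigma(x)\,d\beta-\nu(x)\,d\ell .
\]
\end{theorem}

Safety thus holds at all times, whatever the intensity of the noise. If $\beta$ is replaced by its piecewise linear interpolations, one obtains ordinary SVC closed loops. For smooth coefficients these converge in law to the Stratonovich version of the equation \cite{ES}. This justifies the model but is not used in our proofs.

\section{Dithered projection for safe navigation}\label{sec:main}
\subsection{Problem Formulation}
We consider a velocity-controlled point robot and place the target at the origin. Given a gain $k>0$ and a \emph{dither ratio} $0<\vartheta<n-1$, we set
\begin{equation}\label{eq:pb}
p:=\frac{n-1}{\vartheta},\qquad b:=p+1-n=p(1-\vartheta),
\end{equation}
and study the It\^o equation
\begin{equation}\label{eq:law}
dx=-kx\,dt+\sqrt{\frac{2k}{p-1}}\,\|x\|\,d\beta-\nu(x)\,d\ell .
\end{equation}
For large $n$, the number $\vartheta$ is approximately the rate at which the dither increases $\|x\|^2$, divided by the rate at which the feedback decreases it. The limit $\vartheta=0$ is the law of \cite{Berkane}. The first two terms of \eqref{eq:law} ignore the obstacles, and the third uses only the normal at the point of contact.

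Let $\tau_\rho:=\inf\{t\ge0:\|x(t)\|\le\rho\}$. We want to bound the worst expected arrival time
\[
T_\rho:=\sup_{x\in\X}\mathbb E_x[\tau_\rho].
\]

\subsection{Star Worlds}
The free space is $\X:=\W\setminus\bigcup_{i=1}^N\inte(\Ob_i)$, where the workspace $\W$ and the obstacles $\Ob_i$ are smooth bodies and $N$ is any nonnegative integer.

\begin{assumption}\label{as:star}
There are constants $0<\rho<D$, $\varepsilon,\delta\in(0,1]$, $\vartheta_0\in(0,1)$ and $M\ge1$, centers $c_i$ and radii $r_i$, such that:
\begin{enumerate}
\item $\W\subset\overline\B(0,D)$ is star-shaped with respect to $\B(0,\rho)$, and $\overline\B(0,\rho)\subset\inte(\X)$.
\item $\Ob_i\subset\overline\B(c_i,r_i)$ is star-shaped with respect to $\B(c_i,\varepsilon r_i)$.
\item The sets $\U_i:=\{x:\mathbf d_{\Ob_i}(x)\le\delta r_i\}$ are pairwise disjoint and contained in $\inte(\W)$.
\item For all $x\in\U_i$,
\begin{equation}\label{eq:position}
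x^\top(x-c_i)\le\vartheta_0\|x\|^2,\qquad \|x-c_i\|\le M\|x\|.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{eq:position} prevents an obstacle from wrapping around the target. It implies $0\notin\U_i$, and it holds for some $\vartheta_0<1$ and some $M$ exactly when $\U_i$ lies in the open half-space $\{x:c_i^\top x>0\}$. If $\|c_i\|\ge2(1+\delta)r_i$, it holds with $\vartheta_0=1/2$ and $M=1$, because
\[
2x^\top(x-c_i)=\|x\|^2+\|x-c_i\|^2-\|c_i\|^2 .
\]
Any finite family of disjoint smooth convex obstacles in $\inte(\W)\setminus\{0\}$ satisfies items 2)--4) for suitable constants. It suffices to take $c_i$ to be an interior point of $\Ob_i$ close to its point nearest to the origin.

The designer needs to know $\vartheta_0$ and no other constant of the assumption. For the rest of this section we fix $\vartheta\in(\vartheta_0,1)$ and define
\begin{equation}\label{eq:constants}
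\begin{aligned}
\gamma&:=\min(\vartheta-\vartheta_0,\,1-\vartheta),& \Gamma&:=1+\frac{4}{\gamma\delta n},\\
\Lambda&:=\frac{2M\Gamma}{\gamma},& Q&:=\frac D\rho+\frac1\varepsilon .
\end{aligned}
\end{equation}
We will repeatedly use
\begin{equation}\label{eq:basic}
p>1,\quad n\le2p,\quad \gamma p\le b\le p,\quad n-1-p\vartheta_0\ge\gamma p .
\end{equation}

\subsection{Isoperimetry Through Cone Filling}
Define
\[
w(x):=\|x\|^{-p},\qquad dm:=\|x\|^{-p-1}dx .
\]
The diffusion \eqref{eq:law} is symmetric with respect to $m$, and $w$ is the corresponding weight for surface area. We call $f:\X\to\R$ \emph{admissible} if it is Lipschitz and vanishes near the origin, and we set
\[
J(f):=\int_\X\|\nabla f\|\,w\,dx .
\]
The first lemma fills in all the obstacles at a small cost in $J$.

\begin{lemma}[Filling]\label{le:fill}
Under Assumption~\ref{as:star}, every admissible $f$ can be written on $\X$ as $f=F+\sum_ig_i$. Here $F\in W^{1,1}(\inte(\W))$ vanishes near the origin, $g_i$ is Lipschitz on $\mathcal D_i:=\R^n\setminus\inte(\Ob_i)$ and vanishes outside $\U_i$, and
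\begin{equation}\label{eq:fill}
\int_\W\|\nabla F\|w\le\Gamma J(f),\quad
\sum_i\int_{\mathcal D_i}\|\nabla g_i\|w\le\Gamma J(f).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, write $c=c_i$ and $r=r_i$, and let $J_i:=\int_{\U_i\setminus\Ob_i}\|\nabla f\|w$. By the coarea formula for $\mathbf d_{\Ob_i}$, we can choose $t\in(0,\delta r)$ so that $\K_i:=\Ob_i+\overline\B(0,t)$ has two properties: $f$ is differentiable at almost every point of $\partial\K_i$ for the surface measure $dS$, and
\begin{equation}\label{eq:slice}
\int_{\partial\K_i}\|\nabla f\|\,w\,dS\le\frac{J_i}{\delta r}.
\end{equation}
The set $\K_i$ is again star-shaped with respect to $\B(c,\varepsilon r)$. Its boundary is therefore a Lipschitz radial graph about $c$ (see \cite[Ch.~1]{Mazya}), and its outward normal $\mathbf n$ satisfies $(y-c)^\top\mathbf n(y)>0$ almost everywhere.

Write the points of $\K_i\setminus\{c\}$ as $x_s=c+s(y-c)$, with $y\in\partial\K_i$ and $0<s\le1$. Then
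\[
dx=s^{n-1}(y-c)^\top\mathbf n(y)\,ds\,dS(y).
\]
Define $F(x_s):=f(y)$. Almost everywhere $\nabla F(x_s)=\xi(y)/s$, where $\xi^\top(y-c)=0$ and the tangential part $\xi_T$ of $\xi$ equals that of $\nabla f(y)$. The normal component of $\xi$ is thus $-\xi_T^\top(y-c)/\big((y-c)^\top\mathbf n\big)$. Only the tangential part of $y-c$ contributes to the numerator, so
\[
\|\xi\|\,(y-c)^\top\mathbf n\le\|\xi_T\|\,\|y-c\|\le2r\|\nabla f(y)\| .
\]
By \eqref{eq:position} and \eqref{eq:basic},
\[
s\frac{d}{ds}\ln\big(s^{n-1}w(x_s)\big)=n-1-p\frac{x_s^\top(x_s-c)}{\|x_s\|^2}\ge\gamma p .
\]
Integrating from $s$ to $1$ gives $s^{n-1}w(x_s)\le s^{\gamma p}w(y)$. Together with \eqref{eq:slice}, these estimates yield
\begin{align*}
\int_{\K_i}\|\nabla F\|w
&\le2r\int_0^1s^{\gamma p-1}ds\int_{\partial\K_i}\|\nabla f\|w\,dS\\
&\le\frac{2J_i}{\gamma\delta p}\le(\Gamma-1)J_i .
\end{align*}

Set $F:=f$ on $\W\setminus\bigcup_i\K_i$. Then $F$ is bounded, is locally Lipschitz away from the centers, and has an integrable gradient. Isolated points are removable for $n\ge2$, so $F\in W^{1,1}$. Let $g_i:=f-F$ on $\K_i\cap\mathcal D_i$ and $g_i:=0$ on the rest of $\mathcal D_i$. This function is Lipschitz because it vanishes on $\partial\K_i$ and $c_i\notin\mathcal D_i$. Both bounds in \eqref{eq:fill} now follow from $\sum_iJ_i\le J(f)$.
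\end{proof}

The cone over a surface element gains a factor of order $1/n$ in weighted area. This is why a relative separation of order $1/n$ is enough. To treat every initial position, we also need an estimate for small sets.

\begin{lemma}[Sobolev Inequalities]\label{le:sob}
Under Assumption~\ref{as:star}, every $g\in W^{1,1}(\inte(\W))$ satisfies
\begin{equation}\label{eq:sobW}
n\omega_n^{1/n}\rho\,\|g\|_*\le2D\int_\W\|\nabla g\|+n\int_\W|g| .
\end{equation}
Every Lipschitz $g$ on $\mathcal D_i$ that vanishes outside $\U_i$ satisfies
\begin{equation}\label{eq:sobO}
n\omega_n^{1/n}\varepsilon\,\|g\|_*\le3\int_{\mathcal D_i}\|\nabla g\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ denote $\W$ or $\mathcal D_i$. By density and by taking absolute values, we may assume that $g$ is Lipschitz and nonnegative. For $s>0$ and $0<t<1$, let $\E_s:=\{x\in\mathcal D:g(x)>s\}$. In the two cases respectively, define
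\begin{align*}
\E_s'&:=(1-t)\E_s+t\B,& \B&:=\B(0,\rho),& L&:=2D,\\
\E_s'&:=(1+t)\E_s-t\B,& \B&:=\B(c_i,\varepsilon r_i),& L&:=3r_i .
\end{align*}
Star-shapedness gives $\E_s'\subset\mathcal D$. This is immediate in the first case. In the second case, if $y=(1+t)x-tz\in\inte(\Ob_i)$ with $z\in\B$, then $x=(y+tz)/(1+t)\in\inte(\Ob_i)$, so $x\notin\E_s$.

Every point of $\E_s'$ is within distance $tL$ of a point of $\E_s$. Hence $\E_s'\subset\{g_t>s\}$, where
\[
g_t(y):=\max\{g(x):x\in\mathcal D,\ \|x-y\|\le tL\},\quad y\in\mathcal D .
\]
The Brunn--Minkowski inequality and the convexity of $a\mapsto a^n$ give
\[
|\E_s'|-|\E_s|\ge nt\big(|\B|^{1/n}|\E_s|^{1-1/n}-|\E_s|\big),
\]
and the last term can be omitted in the second case. Integrate over $s$ and divide by $t$. The left side becomes at most $\int_{\mathcal D}(g_t-g)/t$. By Rademacher's theorem and dominated convergence, the upper limit of this integral as $t\to0$ is at most $L\int_{\mathcal D}\|\nabla g\|$. On the right side, $\int_0^\infty|\E_s|\,ds=\int g$, and Minkowski's integral inequality gives $\int_0^\infty|\E_s|^{1-1/n}ds\ge\|g\|_*$.
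\end{proof}

\begin{lemma}[Isoperimetry]\label{le:iso}
Under Assumption~\ref{as:star}, every admissible $f$ satisfies
\begin{equation}\label{eq:hardy}
p\int_\X|f|\,dm\le\Lambda J(f).
\end{equation}
If moreover $|f|\ge1$ on a subset of $\X$ of $m$-measure at least $v>0$, then
\begin{equation}\label{eq:profile}
\Lambda J(f)\ge p\,v\max\big\{1,(v_*/v)^{1/n}\big\},
\end{equation}
where $v_*:=\omega_nD^{-b}\big(n/(3Qp)\big)^n$.
\end{lemma}

\begin{proof}
Take the decomposition of Lemma~\ref{le:fill} and write $J=J(f)$. Consider the vector fields
\[
Z_0:=-x\|x\|^{-p-1},\qquad Z_i:=(x-c_i)\|x\|^{-p-1}.
\]
We have $\operatorname{div}Z_0=b\|x\|^{-p-1}$ and $\|Z_0\|=w$. On $\U_i$, condition \eqref{eq:position} gives $\|Z_i\|\le Mw$ and
\[
\|x\|^{p+1}\operatorname{div}Z_i\ge n-(p+1)\vartheta_0\ge\gamma p .
\]
By star-shapedness, $\nu^\top Z_0\le0$ on $\partial\W$ and $\nu^\top Z_i\le0$ on $\partial\Ob_i$, where $\nu$ points into the obstacle. Apply the divergence theorem to $|F|Z_0$ on $\W$ and to $|g_i|Z_i$ on $\mathcal D_i$. The boundary terms are nonpositive, so \eqref{eq:fill} gives
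\begin{equation}\label{eq:pieces}
p\int_\W|F|\,dm\le\frac{\Gamma J}{\gamma},\quad
p\sum_i\int_{\mathcal D_i}|g_i|\,dm\le\frac{M\Gamma J}{\gamma}.
\end{equation}
Adding the two bounds proves \eqref{eq:hardy}, and hence $\Lambda J\ge pv$.

Next, $\|\nabla w\|=p\|x\|^{-p-1}$. It follows from \eqref{eq:fill} and \eqref{eq:pieces} that
\[
\int_\W\|\nabla(Fw)\|\le\Lambda J,\qquad
\sum_i\int_{\mathcal D_i}\|\nabla(g_iw)\|\le\Lambda J,
\]
and that $n\int_\W|F|w\le2pD\int_\W|F|\,dm\le D\Lambda J$. Apply \eqref{eq:sobW} to $Fw$ and \eqref{eq:sobO} to each $g_iw$. The triangle inequality gives
\[
n\omega_n^{1/n}\|fw\|_*\le3Q\Lambda J .
\]
On $\X$ we have
\[
w^{n/(n-1)}=\|x\|^{-p-1-b/(n-1)}\ge D^{-b/(n-1)}\|x\|^{-p-1},
\]
so $\|fw\|_*\ge D^{-b/n}v^{1-1/n}$. Therefore $\Lambda J\ge p\,v_*^{1/n}v^{1-1/n}$, which completes the proof of \eqref{eq:profile}.
\end{proof}

In particular $\X$ is connected. Otherwise the indicator function of a component not containing the origin would violate \eqref{eq:hardy}.

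\subsection{Motion to Goal}
We first express $T_\rho$ through a boundary value problem. This step requires only that $p>1$ and that $\X$ is a connected smooth body with $\overline\B(0,\rho)\subset\inte(\X)$. Let $\Omega:=\X\setminus\overline\B(0,\rho)$ and consider
\[
\|x\|^2\Delta V-(p-1)x^\top\nabla V=-1\quad\text{in }\inte(\Omega),
\]
with $V=0$ on $\partial\B(0,\rho)$ and $\nu^\top\nabla V=0$ on $\partial\X$. The left side equals $\|x\|^{p+1}\operatorname{div}(\|x\|^{1-p}\nabla V)$. The operator is uniformly elliptic on $\overline\Omega$, and the two parts of the boundary are disjoint. The Lax--Milgram theorem and elliptic regularity thus give a solution $V\in C^\infty(\overline\Omega)$, which we extend by zero to the ball.

By It\^o's formula, $V(x(t))+kt/(p-1)$ stopped at $\tau_\rho$ is a martingale. Since $V$ is bounded, $\tau_\rho$ is integrable and
\begin{equation}\label{eq:dynkin}
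\mathbb E_x[\tau_\rho]=\frac{p-1}{k}V(x).
\end{equation}
Moreover, every Lipschitz $\varphi$ that vanishes on $\B(0,\rho)$ satisfies
\begin{equation}\label{eq:weak}
\int_\X\|x\|^2\,\nabla V^\top\nabla\varphi\,dm=\int_\X\varphi\,dm .
\end{equation}

\begin{theorem}[Star Worlds]\label{th:main}
Let $\X\subset\R^n$ satisfy Assumption~\ref{as:star}, let $\vartheta_0<\vartheta<1$, and let $\gamma,\Lambda,Q$ be as in \eqref{eq:constants}. Then the closed loop \eqref{eq:law} has the following properties.
\begin{enumerate}
\item From every initial position in $\X$ it has a unique solution, which stays in $\X$.
\item The worst expected arrival time satisfies
\begin{equation}\label{eq:main}
T_\rho\le\frac{6\Lambda^2}{k}\log_2\frac{6Q}{\gamma}.
\end{equation}
\item The target is stable in probability. From every nonzero initial position, almost surely,
\[
\lim_{t\to\infty}\frac{\ln\|x(t)\|}{t}=-\frac{kb}{p-1}\le-k(1-\vartheta).
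\]
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1) is Theorem~\ref{th:LS}. For item 2), let $v(s):=m(\{V>s\})$ for $s\ge0$. This function is nonincreasing and right-continuous, and
\[
v(0)\le v_0:=m\big(\R^n\setminus\B(0,\rho)\big)=n\omega_n\rho^{-b}/b .
\]
For $t>0$, let $\varphi:=\min\{1,\max\{0,(V-s)/t\}\}$. Its gradient equals $\nabla V/t$ almost everywhere on $\{s<V\le s+t\}$ and vanishes almost everywhere else. By \eqref{eq:weak},
\[
\int_\X\|x\|^2\|\nabla\varphi\|^2dm=\frac1t\int_\X\varphi\,dm\le\frac{v(s)}t .
\]
Since $J(\varphi)=\int_\X\|x\|\,\|\nabla\varphi\|\,dm$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
J(\varphi)^2\le v(s)\big(v(s)-v(s+t)\big)/t .
\end{equation}

Let $v_j:=2^{-j}v_0$ and $s_j:=\min\{s\ge0:v(s)\le v_j\}$. Then $s_0=0$, and $s_j$ increases to $\max V$ because $V$ is continuous. For $j\ge1$, take $s=s_{j-1}$ and any $0<t<s_j-s_{j-1}$. We have $v(s)\le2v_j$ and $v(s+t)>v_j$, so \eqref{eq:cs} gives $J(\varphi)^2\le2v_j^2/t$. On the other hand, \eqref{eq:profile} applies to $\varphi$ with $v=v_j$. Comparing the two bounds yields
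\[
s_j-s_{j-1}\le\frac{2\Lambda^2}{p^2}\min\big\{1,(v_j/v_*)^{2/n}\big\}.
\]
Now
\[
\frac{v_0}{v_*}=\frac nb\Big(\frac D\rho\Big)^b\Big(\frac{3Qp}{n}\Big)^n>1,
\]
and at most $\log_2(v_0/v_*)$ indices $j\ge1$ have $v_j>v_*$. Over the remaining indices, the minima sum to at most $(1-2^{-2/n})^{-1}\le n$. Using \eqref{eq:basic} and $n\log_2(p/n)\le p$, we obtain
\begin{align*}
\log_2\frac{v_0}{v_*}+n
&\le\log_2\frac2\gamma+p\log_2Q+2p\log_2(3Q)+3p\\
&\le p\log_2\frac{144Q^3}{\gamma}\le3p\log_2\frac{6Q}\gamma .
\end{align*}
Thus $\max V\le6\Lambda^2p^{-1}\log_2(6Q/\gamma)$, and \eqref{eq:main} follows from \eqref{eq:dynkin}.

For item 3) we combine local stability with recurrence, as in \cite{Khas,Elam}. There is no reflection inside $\B(0,\rho)$. By It\^o's formula, $\ln\|x\|$ evolves there as a Brownian motion with drift $-kb/(p-1)$ and variance rate $2k/(p-1)$. Hence, if $0<\|x(0)\|<a\le\rho$, the probability of ever reaching the radius $a$ is $(\|x(0)\|/a)^b$. This proves stability in probability.

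Assumption~\ref{as:star} remains true with $\rho/2$ in place of $\rho$, so $\overline\B(0,\rho/2)$ is reached almost surely from every point. After each visit, the robot stays in $\B(0,\rho)$ forever with probability at least $1-2^{-b}$. By the strong Markov property it eventually does so almost surely. The limit then follows from the law of large numbers for Brownian motion.
\end{proof}

The dimension enters \eqref{eq:main} only through $\Gamma$, which decreases with $n\delta$. Smoothness was used to define the dynamics and to obtain $V$, but no smoothness constant appears in the bound. The values $\vartheta_0=1/2$, $M=1$ and $\vartheta=3/4$ give the estimate stated in the introduction. Long delays are also rare, since the Markov property gives $\mathbb P_x(\tau_\rho>2jT_\rho)\le2^{-j}$ for every integer $j\ge1$.

\section{Sharpness of the dither window}\label{sec:sharp}
The dither in Theorem~\ref{th:main} is comparable to the feedback. The next result shows that this is necessary for the law \eqref{eq:law}, even among convex obstacles.

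\begin{theorem}[Exponential Delay]\label{th:sharp}
Fix $\vartheta_0\in(0,1)$ and $\vartheta>0$. In each case below there are $\alpha>0$ and connected smooth free spaces $\X_n\subset\R^n$, with $\rho,D,\varepsilon,\delta,M$ independent of $n$, such that $T_\rho\ge e^{\alpha n}/k$ for all large $n$.
\begin{enumerate}
\item $\vartheta<\vartheta_0$, Assumption~\ref{as:star} holds, and there is a single convex obstacle.
\item $\vartheta>1$, Assumption~\ref{as:star} holds, and there is no obstacle.
\item $\vartheta$ is arbitrary, there is a single obstacle, and Assumption~\ref{as:star} holds except for the star-shapedness of that obstacle.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n$ so large that $p\ge2$. Let $\varphi\not\equiv0$ be Lipschitz on $\X$ and zero on $\B(0,\rho)$. For $t>0$, insert $\varphi^2/(V+t)$ in \eqref{eq:weak} and use the pointwise inequality $\nabla V^\top\nabla\big(\varphi^2/(V+t)\big)\le\|\nabla\varphi\|^2$. Letting $t\to0$ gives
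\begin{equation}\label{eq:rayleigh}
kT_\rho\ge\max V\ge\frac{\int_\X\varphi^2dm}{\int_\X\|x\|^2\|\nabla\varphi\|^2dm}.
\end{equation}

For item 1), write $x=(s,z)\in\R\times\R^{n-1}$ and $y=\|z\|$. Up to a factor depending only on $n$, the image of $m$ in the variables $(s,y)$ has density $e^{(n-1)G(s,y)}/(y\|x\|)$, where
\[
G(s,y):=\ln y-\frac1{2\vartheta}\ln(s^2+y^2).
\]
Define $y_0>0$ by $y_0^2/(1+y_0^2)=\vartheta$. The function $G(1,\cdot)$ is strictly decreasing on $[y_0,\infty)$. Choose $y_0<y_1<y_2$ with $y_2^2/(1+y_2^2)<\vartheta_0$, and let
\[
\mathcal P:=\{(1,z):\|z\|\le y_2\},\qquad c_1:=(1,0).
\]
On the plate $\mathcal P$, both inequalities in \eqref{eq:position} are strict with $M=1$. They involve only $(s,y)$, so they persist on $\mathcal P+\overline\B(0,3a)$ for all small $a>0$, independently of $n$. Take a smooth convex body with
\[
\mathcal P+\overline\B(0,a)\subset\Ob_1\subset\mathcal P+\overline\B(0,2a).
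\]
For small $a$, Assumption~\ref{as:star} holds with $\W=\overline\B(0,y_2+2)$, $\rho=1/2$, $r_1=y_2+2a$ and $\varepsilon=\delta=a/r_1$.

Let $\chi(y)$ equal $1$ for $y\le y_1$, equal $0$ for $y\ge y_2$, and be affine in between. Set $\varphi:=\chi(y)$ for $s>1$ and $\varphi:=0$ for $s\le1$. The discontinuities of $\varphi$ lie in $\mathcal P\subset\inte(\Ob_1)$, so $\varphi$ is Lipschitz on $\X$. On the support of its gradient, $G\le G(1,y_1)$. On the free region
\[
1+2a<s<1+3a,\qquad y_0-a<y<y_0,
\]
we have $\varphi=1$. If $a$ is small enough, we also have $G\ge G(1,y_1)+2\alpha$ there, for some $\alpha>0$. All other factors are bounded independently of $n$. The quotient in \eqref{eq:rayleigh} is therefore at least a positive constant times $e^{2\alpha(n-1)}$.

For item 2), take $\X=\overline\B(0,4)$, $\rho=1$ and $\varphi=\min\{1,\max\{0,\|x\|-1\}\}$. The radial density of $m$ is proportional to $\|x\|^{-b-1}$, where now $-b=(n-1)(1-1/\vartheta)>0$. The gradient is supported on radii in $[1,2]$, while $\varphi=1$ on radii in $[3,4]$. The quotient is thus at least a positive constant times $(3/2)^{-b}$.

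For item 3), take $\W=\overline\B(0,2)$, $\rho=1/2$, a unit vector $c_1$ and a small $a>0$. Let $\psi(x)$ be the angle between $x-c_1$ and $c_1$. Choose a smooth hollow shell $\Ob_1$ with one opening and connected complement, such that
\begin{align*}
\Ob_1&\supset\{x:3a/2\le\|x-c_1\|\le2a,\ \psi(x)\ge\pi/8\},\\
\Ob_1&\subset\{x:a\le\|x-c_1\|\le3a,\ \psi(x)\ge\pi/16\}.
\end{align*}
With $r_1=3a$ and $\delta=M=1$, all requirements except star-shapedness hold for small $a$. Let $\varphi$ decrease affinely in $\|x-c_1\|$ from $1$ at $3a/2$ to $0$ at $2a$, and be constant on either side.

Then $\varphi=1$ on $\B(c_1,a)\subset\X$. Within $\X$, its gradient is supported in a cylinder of length $2a$ and radius $2a\sin(\pi/8)<4a/5$. Since $\omega_{n-1}/\omega_n\le\sqrt n$, the volume of the ball is at least $(5/4)^{n-1}/(2\sqrt n)$ times that of the cylinder. On $\B(c_1,2a)$ the density of $m$ varies by a factor of at most $\big((1+2a)/(1-2a)\big)^{p+1}$. This is at most $(11/10)^n$ if $a$ is small in terms of $\vartheta$. The quotient in \eqref{eq:rayleigh} again grows exponentially.
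\end{proof}

The plate explains the threshold. Behind it, the feedback pulls the robot toward the center, while the dither spreads it sideways in $n-1$ directions. The two effects balance at the distance $y_0$ from the axis. The condition $\vartheta>\vartheta_0$ puts this balance beyond the rim.

\section{Sensor-based implementation with finite steps}\label{sec:steps}
We now bound the distance traveled by a robot of finite speed. Assume that $\partial\X$ has \emph{reach} at least $h>0$, meaning that every point of $\R^n$ at distance less than $h$ from $\partial\X$ has a unique nearest point on it. Then every point of $\X$ belongs to a closed ball of radius $h$ contained in $\X$. Moreover, the nearest-point projection onto $\X$ is $2$-Lipschitz within distance $h/2$ of $\X$ \cite[Thm.~4.8]{Federer}. Set
\[
\eta:=\frac{\min(h,\vartheta\rho)}{4\sqrt n}.
\]
The robot repeats the following Metropolis step \cite{LS} until $\|x\|\le\rho$. It draws $y$ uniformly from $\B(x,\eta)$. If $y\in\X$, it accepts $y$ with probability $\frac12\min\{1,(\|x\|/\|y\|)^p\}$. It travels to an accepted point along the projection of the segment $[x,y]$ onto $\X$, and otherwise stays at $x$. Each move is safe, has length at most $2\eta$, and requires sensing only in $\overline\B(x,2\eta)$.

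\begin{theorem}[Path Length]\label{th:steps}
Let $\X\subset\R^n$ satisfy Assumption~\ref{as:star}, let $\partial\X$ have reach at least $h$, and let $\vartheta_0<\vartheta<1$. There is an absolute constant $C$ such that, from every initial position, the finite-step law reaches $\overline\B(0,\rho)$ with expected path length at most
\[
C\Lambda^2\frac{D^2}{\eta}\ln\frac D\eta .
\]
This is $O(\sqrt n\log n)$ when $\vartheta$, $h$ and the constants of Assumption~\ref{as:star} are fixed.
\end{theorem}

\begin{proof}
Let $P$ be the transition kernel without stopping. It is symmetric with respect to $d\mu:=w\,dx$ on $\X\setminus\{0\}$. Let $z$ be uniform in $\B(0,\eta)$ and let $e$ be a unit vector. The variable $e^\top z$ is symmetric, has variance at most $\eta^2/n$, and has density at most $\omega_{n-1}/(\omega_n\eta)\le\sqrt n/\eta$.

We start with two local estimates. First, for each $x\in\X$, the set $\X$ fills at least a quarter of $\B(x,\eta)$. Indeed, let $x\in\overline\B(c,h)\subset\X$. The claim is clear if $\|x-c\|\le h/2$. Otherwise, take $e=(c-x)/\|c-x\|$. Then $x+z\in\overline\B(c,h)$ whenever $e^\top z\ge\eta^2/h$, and this event has probability at least $1/2-\sqrt n\,\eta/h\ge1/4$.

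Second, let $x\in\X$ with $\|x\|\ge\rho/2$, and take $e=x/\|x\|$. By Chebyshev's inequality, $e^\top z\le5\eta/\sqrt n$ with probability at least $24/25$. On this event,
\[
p\ln\frac{\|x+z\|}{\|x\|}\le\frac n\vartheta\Big(\frac{10\eta}{\sqrt n\rho}+\frac{2\eta^2}{\rho^2}\Big)<3 .
\]
Consequently, if a set $\mathcal S\subset\X$ fills at least $1/12$ of $\B(x,\eta)$, then
\begin{equation}\label{eq:local}
P(x,\mathcal S)\ge\tfrac12e^{-3}\big(\tfrac1{12}-\tfrac1{25}\big)\ge a_0:=10^{-3}.
\end{equation}

Next we bound the conductance. For measurable $\A\subset\Omega$, let
\[
q(\A):=\int_\A P(x,\X\setminus\A)\,d\mu=\int_{\X\setminus\A}P(x,\A)\,d\mu .
\]
The function $\psi(x):=|\A\cap\B(x,\eta)|/|\B(0,\eta)|$ is $(\sqrt n/\eta)$-Lipschitz and vanishes on $\B(0,\rho/2)$. Define
\[
\E:=\{x\in\A:\psi\le\tfrac16\}\cup\{x\in\X\setminus\A:\psi\ge\tfrac1{12}\}.
\]
Since $\frac14-\frac16=\frac1{12}$, the two local estimates give $\mu(\E)\le2q(\A)/a_0$. The admissible function $\varphi:=\min\{1,\max\{0,12\psi-1\}\}$ equals $1$ on $\A\setminus\E$, and its gradient vanishes almost everywhere on $\X\setminus\E$. Since $d\mu\le D\,dm$, inequality \eqref{eq:hardy} gives
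\[
\mu(\A)\le\mu(\E)+\frac{\Lambda D}{p}J(\varphi)\le13\frac{\Lambda D\sqrt n}{p\eta}\mu(\E),
\]
where we used $p\eta\le D\sqrt n$. Hence
\[
q(\A)\ge\Phi\,\mu(\A),\qquad \Phi:=\frac{a_0\,p\,\eta}{26\Lambda D\sqrt n}.
\]

Let $P_\Omega$ be the kernel killed on leaving $\Omega$. For $f\in L^2(\Omega,\mu)$ extended by zero, apply the last inequality to the level sets of $f^2$ and then use the Cauchy--Schwarz inequality. This gives
\begin{align*}
\Phi\langle f,f\rangle_\mu&\le\frac12\iint|f(x)^2-f(y)^2|\,P(x,dy)\,\mu(dx)\\
&\le\big(2\langle f,f\rangle_\mu\,\langle f,(I-P_\Omega)f\rangle_\mu\big)^{1/2}.
\end{align*}
The operator $P_\Omega$ is self-adjoint. It is also positive semidefinite, because the robot stays in place with probability at least $1/2$. Its norm is therefore at most $1-\Phi^2/2$.

Finally, start at any $x\in\Omega$. By \eqref{eq:local} with $\mathcal S=\X\setminus\{x\}$, the first move occurs after at most $1/a_0$ steps on average. The position after this move has density at most $D^p/(a_0\omega_n\eta^n)$ with respect to $\mu$. Also $\mu(\Omega)\le\rho^{-p}\omega_nD^n$. The probability of not having arrived after $j$ further steps is thus at most
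\[
\frac{D^p}{a_0\omega_n\eta^n}\langle1,P_\Omega^j1\rangle_\mu\le\frac1{a_0}\Big(\frac D\eta\Big)^{3p}e^{-j\Phi^2/2}.
\]
Summing the minimum of this bound and $1$ over $j$ shows that the expected number of steps is at most an absolute constant times $p\,\Phi^{-2}\ln(D/\eta)$. Since $n\le2p$, this is at most an absolute constant times $\Lambda^2(D/\eta)^2\ln(D/\eta)$. Multiplying by $2\eta$ completes the proof.
\end{proof}

A world with fixed $D$ and $h$ can contain exponentially many non-convex obstacles as $n$ grows. Under Assumption~\ref{as:star} with fixed constants, the expected travel nevertheless remains sublinear in $n$.

\section{Conclusion}\label{sec:conclusion}
A dither proportional to the distance to the target lets the SVC law navigate unknown star worlds that satisfy the separation and position conditions of Assumption~\ref{as:star}. For fixed geometric constants, the expected arrival time is bounded uniformly in the initial position, the number of obstacles and the dimension whenever $\vartheta_0<\vartheta<1$. It can be exponential in the dimension when $\vartheta<\vartheta_0$ or $\vartheta>1$. With a reach bound, the same isoperimetric inequality controls the path length of a finite-step law. We have not determined the behavior at the two endpoints of the window or the best dependence on $n\delta$. A quantitative analysis of the projected law under band-limited dither, and an extension to robots with inertia, also remain open.

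\end{document}
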